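\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\overset{law}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\textbf{Limit laws for every Hurst index and sharp sampling conditions for a partially observed Ornstein-Uhlenbeck process with fractional noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: Let $dX_t=-\theta X_tdt+dV_t$ and $dV_t=-\rho V_tdt+dB^H_t$, where $B^H$ is a fractional Brownian motion and $V$ is hidden. El Onsy, Es-Sebaiy and Viens proved that the least squares estimator $(\widehat\theta_T,\widehat\rho_T)$ is asymptotically normal for $\frac12<H<\frac34$ and $\theta\ne\rho$. For $H>\frac34$ they conjectured Rosenblatt limits, attained almost surely. We find the joint limit law for all $H\in(0,1)$ and all $\theta,\rho>0$, which settles the conjecture. The estimator $\widehat\theta_T$ is always asymptotically normal, with Berry-Esseen speed $T^{-1/2}$. For $H>\frac34$, $\widehat\rho_T$ has an independent Rosenblatt limit, attained in law but not in probability. We then determine the exact sampling conditions for their estimator based on $n$ values of $X$ alone, at step $\Delta_n$. It is consistent if and only if $n\Delta_n^{2H+2}\to0$. For regular sequences of steps, it is strongly consistent if and only if $n\Delta_n^{2H+2}\log n\to0$. For $H<\frac34$ its central limit theorem holds if and only if $n^3\Delta_n^{4H+5}\to0$. We also give the exact condition for $H\ge\frac34$, and the limits at and beyond the thresholds.

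\section{Introduction}

\subsection{Context and background}

For the Ornstein-Uhlenbeck process driven by a fractional Brownian motion (fBm), the least squares estimator (LSE) of the drift was introduced by Hu and Nualart \cite{HN}. Hu, Nualart and Zhou \cite{HNZ} showed that its limit is normal for Hurst index $H\le\frac34$ and Rosenblatt for $H>\frac34$, and that its error at horizon $T$ has order
\[
u_T:=T^{-1/2}\ \ (H<\tfrac34),\qquad u_T:=(T^{-1}\log T)^{1/2}\ \ (H=\tfrac34),\qquad u_T:=T^{2H-2}\ \ (H>\tfrac34).
\]
Less is known when the noise is itself a hidden mean-reverting process:
\begin{equation}\label{model}
dX_t=-\theta X_tdt+dV_t,\qquad dV_t=-\rho V_tdt+dB^H_t,\qquad X_0=V_0=0.
\end{equation}
Here $H$ is known and $\theta,\rho>0$ are not. Put $\Sigma_t=\int_0^tX_sds$. With $\delta$ denoting Skorohod integration, the LSEs are
\begin{equation}\label{LSE}
\widehat\theta_T=-\frac{\int_0^TX_t\,\delta X_t}{\int_0^TX_t^2dt},\qquad
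\widehat\rho_T=-\frac{\int_0^T\widehat V_t\,\delta\widehat V_t}{\int_0^T\widehat V_t^2dt},\qquad
\widehat V_t=X_t+\widehat\theta_T\Sigma_t.
\end{equation}
Bercu, Pro\"ia and Savy \cite{BPS} treated the Brownian case. For $H>\frac12$ and $\theta\ne\rho$, El Onsy, Es-Sebaiy and Viens \cite{EEV} showed that \eqref{LSE} converges almost surely to an explicit pair $(\theta^*,\rho^*)$. Their main theorem is the joint asymptotic normality for $\frac12<H<\frac34$. In \cite[Section 1.2]{EEV} they conjectured that for $H>\frac34$ the estimators have Rosenblatt limits, and that this convergence is almost sure.

They also derived a computable estimator $(\breve\theta_n,\breve\rho_n)$ from the data $X_{k\Delta_n}$, $k\le n$. It matches the empirical second moments of $X$, and of the Riemann sum $\widehat\Sigma$ approximating $\Sigma$, with the limiting variances of $X$ and $\Sigma$. They proved strong consistency when $n^{1+\alpha}\Delta_n^{H+1}\to0$ for some $\alpha>0$, and asymptotic normality when $\frac12<H<\frac34$ and $n^3\Delta_n^{2H+3}\to0$.

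The closest later work is that of Es-Sebaiy and Viens \cite{EV}. It allows $H\le\frac12$ and a fixed step, and gives Berry-Esseen bounds in the Gaussian regime, for statistics built from samples of both $X$ and $\Sigma$. Samples of $X$ do not determine those of $\Sigma$, however. Nourdin, Nualart and Zintout \cite{NNZ} proved a central limit theorem for continuous-time moment estimators in the equivalent second-order autoregression. For the second moment of a directly sampled Gaussian process, quantitative high-frequency results are in \cite{DEKN,EC}, and the normal approximation in \cite{EC} needs no rate for $\Delta_n\to0$. Kalemkerian and Le\'on \cite{KL} studied the stationary version of $X$ as a fractional iterated Ornstein-Uhlenbeck process, and observed that it has short memory. Kalemkerian \cite{K} proved weak consistency of a discretized Whittle estimator for steps $n^{-\alpha}$, under conditions which include $\alpha>\frac34$ and $H<\frac56$, and left its limit law open.

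To our knowledge, the conjecture of \cite{EEV} has remained open, and so has the exact price of replacing $\Sigma$ by $\widehat\Sigma$. We answer both questions.

\subsection{Summary of results and heuristics}

\begin{itemize}
\item Section 2 collects the Gaussian tools. We use no result of \cite{EEV}.

\item Section 3 treats continuous observations, for all $H\in(0,1)$ and with $\theta=\rho$ allowed.
\begin{itemize}
\item Theorem \ref{thmC} gives the joint limit of $\sqrt T(\widehat\theta_T-\theta^*)$ and $u_T^{-1}(\widehat\rho_T-\rho^*)$. The first coordinate is always normal. The second is normal for $H\le\frac34$ and Rosenblatt for $H>\frac34$. They are independent for $H\ge\frac34$. The reason is that $\widehat\theta_T$ depends to first order only on $\int X^2$, and $X$ has short memory, while $\widehat\rho_T$ also depends on $\int\Sigma^2$.
\item Theorem \ref{thmBE} gives the speed $T^{-1/2}$ for $\widehat\theta_T$, and shows that the Rosenblatt limit is not attained in probability. Thus the conjecture is true for the limit law of $\widehat\rho_T$ and false in its other two assertions.
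\end{itemize}

\item Section 4 treats discrete observations with bounded step and $n\Delta_n\to\infty$.
\begin{itemize}
\item Sampling folds the nonzero multiples of the frequency $2\pi/\Delta_n$ onto $0$. As a result $\widehat\Sigma$ contains an approximate random walk, of variance of order $\eps_n:=n\Delta_n^{2H+2}$ at the horizon. The behavior of the estimator is decided by comparing $\eps_n$ with $u_{n\Delta_n}$ and with $1$. Theorem \ref{thmD} gives the limit in each regime.
\item Theorems \ref{thmIff} and \ref{thmAS} give the conditions below. ``No loss'' means that the rate and limit law are the same as if $\Sigma$ were observed.
\end{itemize}
\end{itemize}
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
& sufficient, from \cite{EEV} ($H>\frac12$) & necessary and sufficient\\ \hline
consistency & $n^{1+\alpha}\Delta_n^{H+1}\to0$ & $n\Delta_n^{2H+2}\to0$\\
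strong consistency & $n^{1+\alpha}\Delta_n^{H+1}\to0$ & $n\Delta_n^{2H+2}\log n\to0$\\
no loss, $H<\frac34$ & $n^3\Delta_n^{2H+3}\to0$ & $n^3\Delta_n^{4H+5}\to0$\\
no loss, $H=\frac34$ & not covered & $n^3\Delta_n^{8}/\log(n\Delta_n)\to0$\\
no loss, $H>\frac34$ & not covered & $n^{3-2H}\Delta_n^{4}\to0$
\end{tabular}
\end{center}
For example, the central limit theorem at horizon $T$ needs $n\gg T^{1+3/(4H+2)}$ observations instead of $n\gg T^{1+3/(2H)}$. Near $H=\frac12$ the exponent drops from $4$ to $7/4$. Necessity in the second row assumes the regularity condition \eqref{reg}. All necessity statements concern the estimator of \cite{EEV}; they are not lower bounds over all estimators.

\section{Preliminaries}

We write $a=\theta+\rho$, $b=\theta\rho$, and $B=B^H$, indexed by $\R$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $F^\circ=F-\E F$. Constants $C$ do not depend on $T$ or $n$. We take $T\ge3$, so that $u_T\ge\max(T^{-1/2},T^{2H-2})$.

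\paragraph{Spectral representation.} We refer to \cite{PT}. Let $\F\varphi(\lambda)=\int e^{i\lambda t}\varphi(t)dt$, and likewise for measures. There is a Hermitian Gaussian random measure $Z$ with control measure
\[
\mu(d\lambda)=c_H|\lambda|^{1-2H}d\lambda,\qquad c_H=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi},
\]
such that $B(\varphi):=\int\varphi\,dB=\int\F\varphi\,dZ$. The Hilbert space $\HH$ of $B$ has norm $\|\varphi\|_\HH^2=\int|\F\varphi|^2d\mu$. The restrictions of $Z$ to disjoint symmetric sets are independent. For $H>\frac34$, the Rosenblatt process is the double Wiener-It\^o integral
\[
\mathcal R_t=\iint\F\one_{[0,t]}(\lambda+\lambda')\,Z(d\lambda)Z(d\lambda').
\]
It is $(2H-1)$-self-similar with stationary increments. The measure $Z_T(dx)=T^{1-H}Z(dx/T)$ has the same law as $Z$. Replacing $Z$ by $Z_T$ turns $B_s$ into $T^{-H}B_{Ts}$ and $\mathcal R_1$ into $T^{1-2H}\mathcal R_T$.

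\paragraph{Second chaos.} We refer to \cite[Chapter 2]{NP}. An element of the second chaos is $F=\sum_j\lambda_j(N_j^2-1)$, where the $N_j$ are independent standard normals and the $\lambda_j$ are the eigenvalues of its kernel. The norm $\|F\|_{op}=\max_j|\lambda_j|$ is at most $\|F\|_2$. With $\Phi$ the standard normal distribution function, the classical Berry-Esseen inequality gives
\begin{equation}\label{BE}
\sup_z\big|\Pb(F\le z\|F\|_2)-\Phi(z)\big|\le C\|F\|_{op}/\|F\|_2.
\end{equation}
If the $F_n$ lie in the sum of the chaoses of order at most $2$, hypercontractivity and the Borel-Cantelli lemma give
\begin{equation}\label{BC}
\|F_n\|_2=O(n^{-\alpha})\text{ for some }\alpha>0\quad\Longrightarrow\quad F_n\to0\text{ a.s.}
\end{equation}
Let $G,G'$ be stationary processes of the form $\int e^{i\lambda t}\phi(\lambda)Z(d\lambda)$, with spectral densities $f_G,f_{G'}$, and let $\nu$ be a finite signed measure. The product formula and the isometry give
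\begin{equation}\label{bil}
\mathrm{Var}\int G_tG'_t\,\nu(dt)\le2\iint|\F\nu(\lambda+\lambda')|^2f_G(\lambda)f_{G'}(\lambda')\,d\lambda\,d\lambda'.
\end{equation}

\paragraph{Gaussian suprema.} We use two facts from \cite[Chapter 3]{LT}. An almost surely bounded centered Gaussian sequence $(G_n)$ satisfies $\E\sup_n|G_n|<\infty$. If $m$ centered jointly Gaussian variables are at mutual $L^2$ distance at least $d$, their maximum has expectation at least $C^{-1}d\sqrt{\log m}$ (Sudakov's inequality).

\paragraph{Skorohod integrals.} For $F\in\mathbb D^{1,2}$ and $u\in\mathrm{Dom}\,\delta$,
\begin{equation}\label{prod}
\delta(Fu)=F\delta(u)-\langle DF,u\rangle_\HH,
\end{equation}
provided $Fu$ and the right side are square integrable \cite[Proposition 1.3.3]{N}. Let $K_t=\int_0^tk_sds$, where $k$ is a continuous process in the first chaos. Then
\begin{equation}\label{sko}
\int_0^TK_t\,\delta B_t=\Big(\int_0^TK_t\,dB_t\Big)^\circ,\qquad\int_0^TB_t\,\delta B_t=\tfrac12(B_T^2)^\circ,
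\end{equation}
where $dB$ denotes the Riemann-Stieltjes integral. The first identity follows from \eqref{prod} and $K\one_{[0,T]}=\int_0^Tk_s\one_{[s,T]}ds$. The second is It\^o's formula; for $H\le\frac14$ it holds for the extended divergence of Cheridito and Nualart \cite{CN}, which we then use. As in \cite{EEV}, $\int u\,\delta(B+K)$ means $\int u\,\delta B+\int u\,dK$ whenever $K$ has $C^1$ paths. This gives a meaning to \eqref{LSE} for every $H$.

\section{Asymptotic behavior of the LSEs}

Since $V=X+\theta\Sigma$, the system \eqref{model} is equivalent to
\begin{equation}\label{SDE}
dX_t=-(aX_t+b\Sigma_t)dt+dB_t,\qquad d\Sigma_t=X_tdt,\qquad X_0=\Sigma_0=0.
\end{equation}
Let $p(\lambda)=(\theta+i\lambda)(\rho+i\lambda)$, so that $|p|\ge p(0)=b$, and put
\[
U_t=\int e^{i\lambda t}\frac{i\lambda}{p(\lambda)}Z(d\lambda),\qquad Y_t=\int e^{i\lambda t}\frac1{p(\lambda)}Z(d\lambda).
\]
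Comparing integrands shows that $(U,Y)$ is a stationary solution of the two differential equations in \eqref{SDE}. We take its continuous version. The spectral densities of $U$ and $Y$ are respectively
\[
f(\lambda)=\lambda^2g(\lambda),\qquad g(\lambda)=\frac{c_H|\lambda|^{1-2H}}{(\lambda^2+\theta^2)(\lambda^2+\rho^2)}.
\]
The difference $h=Y-\Sigma$ has derivative $h'=U-X$ and solves $h''+ah'+bh=0$. Hence
\begin{equation}\label{h}
|h(t)|+|h'(t)|+|h''(t)|\le C\Upsilon e^{-\gamma t},\qquad\Upsilon=|U_0|+|Y_0|,\quad\gamma=\tfrac12\min(\theta,\rho).
\end{equation}
Set $\eta^X=\int f$ and $\eta^\Sigma=\int g$. Since $\int(\lambda^2+m^2)^{-1}\mu(d\lambda)=H\Gamma(2H)m^{-2H}$, these are the constants of \cite{EEV}, extended by continuity to $\theta=\rho$:
\[
\eta^X=H\Gamma(2H)\frac{\rho^{2-2H}-\theta^{2-2H}}{\rho^2-\theta^2},\qquad
\eta^\Sigma=H\Gamma(2H)\frac{\theta^{-2H}-\rho^{-2H}}{\rho^2-\theta^2}.
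\]
We also write
\[
S_T=\int_0^TX_t^2dt,\quad S_T^\Sigma=\int_0^T\Sigma_t^2dt,\quad
x_T=\frac1T\int_0^TU_t^2dt-\eta^X,\quad y_T=\frac1T\int_0^TY_t^2dt-\eta^\Sigma.
\]

\begin{lemma}\label{erg}
The quantities $|S_T-T(\eta^X+x_T)|$ and $|S_T^\Sigma-T(\eta^\Sigma+y_T)|$ are bounded, uniformly in $T$, by a square-integrable random variable. Almost surely, $x_T\to0$, $y_T\to0$, and $\sup_{t\le T}(|X_t|+|\Sigma_t|)=o(T^\alpha)$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
By \eqref{h}, the variable $C\Upsilon\int_0^\infty e^{-\gamma t}(|U_t|+|Y_t|+\Upsilon)dt$ is such a bound. A stationary Gaussian process with a spectral density is ergodic, so $x_T,y_T\to0$. The variables $\sup_{[j,j+1]}(|U|+|Y|)$ have a common law with all moments finite. The Borel-Cantelli lemma and \eqref{h} give the last claim.
\end{proof}

The next lemma evaluates the Skorohod integrals.

\begin{lemma}\label{exact}
We have
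\begin{equation}\label{formulas}
\widehat\theta_T=\frac{\ell_T-\frac12X_T^2}{S_T},\qquad
\widehat\rho_T=\frac{\ell_T+\widehat\theta_Tm_T+\tau_T-\frac12\widehat V_T^2}{S_T+\widehat\theta_T\Sigma_T^2+\widehat\theta_T^2S_T^\Sigma}.
\end{equation}
Here $\ell_T=a\eta^XT+O(1)$ and $m_T=(b\eta^\Sigma-\eta^X)T+O(1)$ are deterministic, while $\tau_T$ is bounded in probability and $\tau_T/T\to0$ almost surely.
\end{lemma}

\begin{proof}
Write $X=B-K$ with $K_t=\int_0^t(aX_s+b\Sigma_s)ds$. Integration by parts gives
\begin{align*}
\tfrac12B_T^2-\int_0^TK\,dB&=\tfrac12X_T^2+\int_0^TX\,dK=\tfrac12X_T^2+aS_T+\tfrac b2\Sigma_T^2,\\
\int_0^T\Sigma\,dB&=\Sigma_TX_T-S_T+\tfrac a2\Sigma_T^2+bS_T^\Sigma.
\end{align*}
Let $\ell_T$ and $m_T$ be the expectations of these two lines. Lemma \ref{erg} gives their asymptotics. By \eqref{sko}, $\int_0^TX\,\delta X=\frac12X_T^2-\ell_T$. This is the first formula, and with Lemma \ref{erg} it shows that $\widehat\theta_T\to a$ almost surely.

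The closed span of $\{X_t:t\le T\}$ contains $B_t$ for $0\le t\le T$. So $S_T$ is a nonnegative Gaussian quadratic form of infinite rank, and $1/S_T$ has all moments. Therefore $\widehat\theta_T\in\mathbb D^{1,q}$ for every $q$, and \eqref{prod} gives
\[
\int_0^T\widehat\theta_T\Sigma\,\delta B=\widehat\theta_T\Big(\int_0^T\Sigma\,dB-m_T\Big)-\tau_T,\qquad\tau_T:=\langle D\widehat\theta_T,\Sigma\one_{[0,T]}\rangle_\HH.
\]
With $\widehat V=B+G$ and $G=\widehat\theta_T\Sigma-K$, it follows that
\[
\int_0^T\widehat V\,\delta\widehat V=\Big(\tfrac12B_T^2+\int_0^TG\,dB+\int_0^T(B+G)\,dG\Big)-\ell_T-\widehat\theta_Tm_T-\tau_T.
\]
The bracket equals $\frac12\widehat V_T^2$. Expanding $\int_0^T\widehat V_t^2dt$ gives the second formula.

It remains to bound $\tau_T$. For a deterministic $C^1$ function $\varphi$ on $[0,T]$, let $k_\varphi(t)=\E[X_tB(\varphi)]$. Then
\[
\langle D\widehat\theta_T,\varphi\rangle_\HH=-\frac1{S_T}\Big(X_Tk_\varphi(T)+2\widehat\theta_T\int_0^TX_tk_\varphi(t)dt\Big).
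\]
We have $|k_\varphi(T)|\le C\|\varphi\|_\HH$. By \eqref{h}, $k_\varphi(t)$ differs by at most $Ce^{-\gamma t}\|\varphi\|_\HH$ from
\[
\E[U_tB(\varphi)]=\int e^{i\lambda t}\,\frac{c_H\,i\lambda|\lambda|^{1-2H}}{p(\lambda)}\,\overline{\F\varphi(\lambda)}\,d\lambda.
\]
The multiplier is bounded, so this function of $t$ has $L^2(\R)$ norm at most $C\|\varphi\|_{L^2}$. These bounds are deterministic and may be applied path by path to $\varphi=\Sigma$. Splitting $[0,T]$ at the integers and using $\|\one_{[s,t]}\|_\HH\le1$ for $t-s\le1$, we get
\[
\|\Sigma\one_{[0,T]}\|_\HH\le N_T:=\sum_{0\le j<T}|\Sigma_j|+\int_0^T|X_t|dt.
\]
Consequently
\[
|\tau_T|\le\frac C{S_T}\Big(|X_T|N_T+|\widehat\theta_T|(S_TS_T^\Sigma)^{1/2}+|\widehat\theta_T|N_T\int_0^\infty e^{-\gamma t}|X_t|dt\Big).
\]
Since $\E N_T=O(T)$ and $N_T=o(T^{1+\alpha})$ almost surely for every $\alpha>0$, Lemma \ref{erg} gives both claims on $\tau_T$.
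\end{proof}

To describe the limits, put
\[
\Lambda_{11}=4\pi\int f^2,\qquad\Lambda_{12}=\Lambda_{21}=4\pi\int fg,\qquad\Lambda_{22}=4\pi\int g^2.
\]
The first two are finite for every $H$, and the third for $H<\frac34$. Define $(\xi_1,\xi_2)$ as follows.
\begin{itemize}
\item If $H<\frac34$, it has the nondegenerate law $\mathcal N(0,\Lambda)$.
\item If $H=\frac34$, then $\xi_1\sim\mathcal N(0,\Lambda_{11})$ and $\xi_2\sim\mathcal N(0,\frac9{16}b^{-4})$ are independent.
\item If $H>\frac34$, then $\xi_1\sim\mathcal N(0,\Lambda_{11})$ and $\xi_2=b^{-2}\mathcal R_1$ are independent.
\end{itemize}
With $L=\eta^X+a^2\eta^\Sigma$, let $\theta^*=a$, $\rho^*=ab\eta^\Sigma/L$, and
\[
\kappa_1=\frac{a(\eta^X-b\eta^\Sigma)-\rho^*(\eta^X-2a^2\eta^\Sigma)}{L\eta^X},\qquad\kappa_2=-\frac{a^2\rho^*}L\ne0.
\]

\begin{theorem}\label{thmC}
Let $H\in(0,1)$ and $\theta,\rho>0$. As $T\to\infty$, $(\widehat\theta_T,\widehat\rho_T)\to(\theta^*,\rho^*)$ almost surely, and
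\[
\Big(\sqrt T(\widehat\theta_T-\theta^*),\ u_T^{-1}(\widehat\rho_T-\rho^*)\Big)\law\Big(-\frac a{\eta^X}\xi_1,\ \kappa_1\xi_1\one_{\{H<3/4\}}+\kappa_2\xi_2\Big).
\]
\end{theorem}

\begin{proof}
The almost sure convergence follows from Lemmas \ref{erg} and \ref{exact}. The same lemmas show that $(\widehat\theta_T,\widehat\rho_T)$ is, up to $O_P(1/T)$, the value at $(\eta^X+x_T,\eta^\Sigma+y_T)$ of
\[
(s,s')\longmapsto\Big(\frac{a\eta^X}s,\ \frac{a\eta^X+(a\eta^X/s)(b\eta^\Sigma-\eta^X)}{s+(a\eta^X/s)^2s'}\Big).
\]
By Theorem \ref{key} in the Appendix, $(\sqrt Tx_T,y_T/u_T)$ converges in law to $(\xi_1,\xi_2)$. Taylor's formula therefore gives
\begin{equation}\label{lin}
\widehat\theta_T-\theta^*=-\frac a{\eta^X}x_T+O_P(1/T),\qquad\widehat\rho_T-\rho^*=\kappa_1x_T+\kappa_2y_T+O_P(u_T^2),
\end{equation}
and the result follows.
\end{proof}

For $H=\frac12$ the limiting covariance reduces to that of \cite[Theorem 3.2]{BPS}. The next theorem completes the answer to the conjecture. The relevant earlier bounds for (i), which concern sampled second moments, are in \cite{DEKN,EC}.

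\begin{theorem}\label{thmBE}
(i) Let $\sigma=a\sqrt{\Lambda_{11}}/\eta^X$. For every $H\in(0,1)$,
\[
\sup_z\big|\Pb\big(\sqrt T(\widehat\theta_T-\theta^*)\le\sigma z\big)-\Phi(z)\big|\le C/\sqrt T.
\]
(ii) For $H>\frac34$, there is no sequence $T_k\to\infty$ along which $T^{2-2H}(\widehat\rho_T-\rho^*)$ converges in probability.
\end{theorem}

\begin{proof}
(i) We may assume $T$ large. Since $f$ and $f'$ are integrable, $|\F f(t)|\le C/(1+|t|)$. Hence
\[
\|Tx_T\|_2^2=2\int_{-T}^T(T-|t|)\,\F f(t)^2dt=T\Lambda_{11}+O(\log T).
\]
Also $\|Tx_T\|_{op}\le C$ by \eqref{op} in the Appendix. Let $|z|\le a\sqrt T/(2\sigma)$ and $t=a+\sigma z/\sqrt T\in[a/2,3a/2]$, and put $G=S_T+X_T^2/(2t)$. By Lemma \ref{erg}, uniformly in $z$,
\[
\E G=T\eta^X+O(1),\qquad\|G^\circ\|_2=\sqrt{T\Lambda_{11}}+O(1),\qquad\|G^\circ\|_{op}\le C.
\]
By \eqref{formulas}, $\widehat\theta_T\le t$ if and only if $-G^\circ\le\E G-\ell_T/t$. The right side equals $(a/t)\sqrt{T\Lambda_{11}}\,z+O(1)$. Thus \eqref{BE} gives
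\[
\Pb(\widehat\theta_T\le t)=\Phi(qz)+O(T^{-1/2}),\qquad q=\frac{a\sqrt{T\Lambda_{11}}}{t\,\|G^\circ\|_2}.
\]
Here $q\ge\frac12$ and $|q-1|\le C(1+|z|)/\sqrt T$, so $|\Phi(qz)-\Phi(z)|\le|z||q-1|e^{-z^2/8}\le C/\sqrt T$. Larger values of $|z|$ follow by monotonicity from the two endpoints.

(ii) By \eqref{lin} and \eqref{ros}, such convergence would make $F_k=T_k^{1-2H}\mathcal R_{T_k}$ converge in probability. The $F_k$ all have the law of $\mathcal R_1$, so they would converge in $L^2$. But $\mathcal R$ has, up to a constant, the covariance of an fBm of index $2H-1<1$. Hence $\E[F_kF_l]\to0$ as $l\to\infty$ for each $k$, and $(F_k)$ is not a Cauchy sequence.
\end{proof}

\section{Discrete observation}

In this section $\Delta=\Delta_n$ is bounded, $t_k=k\Delta$, and $T=T_n=n\Delta\to\infty$. We put
\[
M_n(G)=\frac1n\sum_{k=0}^{n-1}G_{t_k},\qquad Q_n(G)=M_n(G^2),\qquad\widehat\Sigma_{t_k}=\Delta\sum_{j=0}^{k-1}X_{t_j},\qquad\eps_n=n\Delta^{2H+2}.
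\]

Our main device is a splitting of the frequencies. Define $U^\flat,Y^\flat$ like $U,Y$, with the integral restricted to $|\lambda|\le1/\Delta$, and let $U^\sharp=U-U^\flat$. The function $\chi(x)=ix/(e^{ix}-1)$ satisfies $|\chi(x)-1|\le C|x|$ and $\big||\chi(x)|^2-1\big|\le Cx^2$ on $[-2,2]$. Set
\[
A_t=\int_{|\lambda|\le1/\Delta}e^{i\lambda t}\frac{\chi(\Delta\lambda)}{p(\lambda)}Z(d\lambda),\qquad\Xi_{t_k}=\Delta\sum_{j=0}^{k-1}U^\sharp_{t_j}.
\]
Then $A_{t+\Delta}-A_t=\Delta U_t^\flat$, and \emph{$\Xi$ is independent of $(A,U^\flat)$}. Since $g\le\Delta^2f$ for $|\lambda|>1/\Delta$, the spectral densities of $Y-A$ and $Y-Y^\flat$ are at most $C\Delta^2f$, and
\begin{equation}\label{biasA}
|\E A_0^2-\eta^\Sigma|\le C\Delta^2.
\end{equation}
Summing $X=U^\flat+U^\sharp-h'$ over the grid gives
\begin{equation}\label{dec}
\widehat\Sigma=A+\Xi+\beta_n+\tilde h,\qquad\tilde h_{t_k}=\Delta\sum_{j\ge k}h'(t_j),\qquad\beta_n=-A_0-\tilde h_0.
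\end{equation}
The sum $\tilde h_0$ approximates $\int_0^\infty h'=-Y_0$ with error at most $\Delta\int_0^\infty|h''|$. Together with \eqref{h} and $\|Y_0-A_0\|_2\le C\Delta$, this yields
\begin{equation}\label{small}
\|\beta_n\|_2\le C\Delta,\qquad|\tilde h_{t_k}|\le C\Upsilon e^{-\gamma t_k}.
\end{equation}
Finally, the $2\pi/\Delta$-periodization of $f\one_{\{|\lambda|>1/\Delta\}}$ equals $\Delta^{2H+1}\phi_\Delta(\Delta\lambda)$, where
\[
\phi_d(x)=c_H\sum_{y\in x+2\pi\mathbb Z,\ |y|>1}\frac{|y|^{3-2H}}{(y^2+\theta^2d^2)(y^2+\rho^2d^2)},\qquad d\ge0.
\]
This function of $(d,x)$ is positive and bounded, and it is continuous on $[0,\infty)\times(-1,1)$. By the functional equation of the Riemann zeta function,
\[
v_H:=2\pi\phi_0(0)=2c_H(2\pi)^{-2H}\zeta(2H+1)=-\zeta(-2H).
\]
This constant is familiar from quadrature errors on a fixed interval; see Stein \cite{St} and Neuenkirch \cite{Ne}.

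We first show that sampling has little effect on the stationary terms.

\begin{lemma}\label{stat}
For $G\in\{U,U^\flat\}$ and $G'\in\{Y,A\}$,
\[
\|Q_n(G)^\circ-x_T\|_2+\|Q_n(G')^\circ-y_T\|_2\le Cn^{-1/2}.
\]
Moreover $\|Q_n(X)-\eta^X-x_T\|_2+\|Q_n(\Sigma)-\eta^\Sigma-y_T\|_2\le C(n^{-1/2}+T^{-1})$.
\end{lemma}

\begin{proof}
Let $\nu$ and $\nu_n$ be the uniform probability measures on $[0,T]$ and on $\{t_0,\dots,t_{n-1}\}$. We apply \eqref{bil} three times.

First let $(G_1,G_2)$ be $(U,U^\flat)$, $(Y,Y^\flat)$ or $(Y,A)$. The spectral density of $G_1-G_2$ is at most $C\Delta$, the variance of $G_1+G_2$ is bounded, and $\int|\F\nu|^2=2\pi/T$. Hence $\mathrm{Var}\int(G_1^2-G_2^2)d\nu\le C\Delta/T=C/n$.

Next, $|\F\nu_n|^2$ has period $2\pi/\Delta$ and integral $2\pi/T$ over a period. For the first two pairs, the periodized spectral density of $G_1-G_2$ is at most $C\Delta^{2H+1}\le C\Delta$. So for them $\mathrm{Var}\int(G_1^2-G_2^2)d\nu_n\le C/n$.

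Lastly, $\F\nu_n(x)=\chi(\Delta x)\F\nu(x)$ and $|\F\nu(x)|\le2/(T|x|)$. Thus $|\F\nu_n-\F\nu|\le C/n$ on $[-2/\Delta,2/\Delta]$, and $\mathrm{Var}\int G_2^2\,d(\nu_n-\nu)\le C/n^2$ for $G_2\in\{U^\flat,Y^\flat,A\}$.

The triangle inequality gives the first claim. The second follows from it, from \eqref{h}, and from $n^{-1}\sum_ke^{-\gamma t_k}\le C/T$.
\end{proof}

From now on $W$ is a standard Brownian motion independent of $(\xi_1,\xi_2,B)$.

\begin{lemma}\label{walk}
(i) $\E(\Xi_{t_k}-\Xi_{t_l})^2\le C|k-l|\Delta^{2H+2}$, $\ \|M_n(A)\|_2\le CT^{H-1}$, and $\|M_n(A\Xi)\|_2\le C\sqrt{\eps_n}\,T^{H-1}$.

(ii) If $\Delta_n\to d\ge0$, then $Q_n(\Xi)/\eps_n\law2\pi\phi_d(0)\int_0^1W_s^2ds$.

(iii) If $H>\frac34$ and $\Delta_n\to0$, then
\[
\Big(\frac{y_T}{u_T},\ \frac{Q_n(\Xi)}{\eps_n},\ \frac{M_n(A\Xi)}{\sqrt{\eps_nu_T}}\Big)\law\Big(\frac{\mathcal R_1}{b^2},\ v_H\int_0^1W_s^2ds,\ \frac{\sqrt{v_H}}b\int_0^1W_sdB_s\Big).
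\]
\end{lemma}

\begin{proof}
(i) The sequence $(\Delta U^\sharp_{t_j})_j$ has spectral density $\Delta^{2H+2}\phi_\Delta$ on $[-\pi,\pi]$. Therefore
\begin{equation}\label{fejer}
\E(\Xi_{t_k}-\Xi_{t_l})^2=\Delta^{2H+2}\int_{-\pi}^\pi\frac{\sin^2((k-l)x/2)}{\sin^2(x/2)}\,\phi_\Delta(x)\,dx.
\end{equation}
The kernel has mass $2\pi|k-l|$, which gives the first bound.

Let $\psi$ be a function on $[0,1)$ which is constant on each $[k/n,(k+1)/n)$. Using $\Delta e^{i\lambda t_k}=\chi(\Delta\lambda)\int_{t_k}^{t_{k+1}}e^{i\lambda t}dt$, we find
\begin{equation}\label{In}
I_n(\psi):=T^{-H}\Delta\sum_{k=0}^{n-1}\psi(k/n)A_{t_k}=\int\F\psi\;q_n\,dZ_T,\qquad q_n(x)=\frac{\chi(x/n)^2}{p(x/T)}\one_{\{|x|\le n\}}.
\end{equation}
The $q_n$ are uniformly bounded and tend pointwise to $1/b$. In particular $\|I_n(\psi)\|_2\le C\|\psi\|_\HH$. Hence the variables
\[
\alpha_j=\frac1n\sum_{k=j}^{n-1}A_{t_k}=T^{H-1}I_n(\one_{[j/n,1)})
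\]
satisfy $\|\alpha_j\|_2\le CT^{H-1}$. The case $j=0$ is the second bound. Given $A$, the variable $M_n(A\Xi)=\sum_{j=1}^{n-1}\alpha_j\Delta U^\sharp_{t_{j-1}}$ is centered with variance at most $C\Delta^{2H+2}\sum_j\alpha_j^2$. This gives the third bound.

(ii) Put $W_n(s)=\eps_n^{-1/2}\Xi_{t_{\lfloor ns\rfloor}}$, so that $Q_n(\Xi)/\eps_n=\|W_n\|_{L^2[0,1]}^2$. The normalized kernel in \eqref{fejer} concentrates at $0$ as $|k-l|\to\infty$. So $\E(W_n(s)-W_n(s'))^2\to2\pi\phi_d(0)|s-s'|$, and the Gaussian processes $W_n$ converge to $(2\pi\phi_d(0))^{1/2}W$ in finite-dimensional distributions. For $m\le n$ let
\[
E_{n,j}=\Big[\frac{\lfloor nj/m\rfloor}n,\frac{\lfloor n(j+1)/m\rfloor}n\Big),\qquad W_n^m=\sum_{j=0}^{m-1}W_n(j/m)\one_{E_{n,j}}.
\]
By (i), $\E\|W_n-W_n^m\|_{L^2}^2\le C/m$. For fixed $m$, $\|W_n^m\|_{L^2}^2$ converges in law to a Riemann sum for the stated limit. Letting $m\to\infty$ proves (ii).

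(iii) The third coordinate is $I_n(W_n)$. By Lemma \ref{stat} we may replace $y_T$ by $Q_n(A)^\circ$. Fix $m$. By \eqref{In} and dominated convergence,
\[
I_n(\one_{E_{n,j}})-b^{-1}T^{-H}\big(B_{T(j+1)/m}-B_{Tj/m}\big)\to0\quad\text{in }L^2.
\]
With \eqref{ros}, and since $Z_T$ has the law of $Z$, this gives
\[
\Big(u_T^{-1}Q_n(A)^\circ,\ \big(I_n(\one_{E_{n,j}})\big)_{j<m}\Big)\law\Big(b^{-2}\mathcal R_1,\ b^{-1}\big(B_{(j+1)/m}-B_{j/m}\big)_{j<m}\Big).
\]
The left side is independent of $W_n$. So (iii) holds with $W_n^m$ in place of $W_n$ and with the integrals in the limit replaced by their Riemann sums. For $H>\frac12$ and $\psi$ supported in $[0,1]$ we have $\|\psi\|_\HH\le C\|\psi\|_{L^2}$, as one sees by splitting $\mu$ at $|\lambda|=1$. By independence, $\E I_n(W_n-W_n^m)^2\le C/m$. The same bound holds for the Riemann sum error of $\int_0^1W\,dB$. Let $m\to\infty$.
\end{proof}

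\begin{lemma}\label{expan}
With $w_n=u_T+\eps_n$,
\[
\big\|Q_n(\widehat\Sigma)-\eta^\Sigma-y_T-Q_n(\Xi)-2M_n(A\Xi)\big\|_1\le CT^{-1/4}w_n.
\]
\end{lemma}

\begin{proof}
By \eqref{dec}, the variable inside the norm is
\[
\big(Q_n(A)-\eta^\Sigma-y_T\big)+\beta_n^2+2\beta_nM_n(A+\Xi)+M_n\big(\tilde h\,(2A+2\Xi+2\beta_n+\tilde h)\big).
\]
Lemma \ref{walk}(i) gives $\|M_n(A+\Xi)\|_2\le C\sqrt{w_n}$ and $\|\Xi_{t_k}\|_2\le C\sqrt{t_k}$. By Lemma \ref{stat}, \eqref{biasA} and \eqref{small}, the norm is therefore at most $C(n^{-1/2}+\Delta^2+\Delta\sqrt{w_n}+T^{-1})$. Since $\Delta$ is bounded, $\Delta^3\le C\Delta^{2H+1}=C\eps_n/T$. As $\eps_n\le w_n$ and $T^{-1/2}\le w_n$, we obtain
\begin{align*}
\Delta^2&\le CT^{-1/2}\eps_n^{2/3}(T^{-1/2})^{1/3}\le CT^{-1/2}w_n,\\
n^{-1/2}=(\Delta/T)^{1/2}&\le CT^{-1/4}\eps_n^{1/6}(T^{-1/2})^{5/6}\le CT^{-1/4}w_n.
\end{align*}
All four terms are thus at most $CT^{-1/4}w_n$.
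\end{proof}

\subsection{$X$ and $\Sigma$ are both sampled}

By \eqref{SDE}, $X$ depends on $(\theta,\rho)$ only through $(a,b)$. The two parameters can thus be identified only up to order, and we label them so that $\theta\le\rho$. For all $a,b>0$ define
\[
\Psi(a,b)=\int\frac{(\lambda^2,\,1)}{(\lambda^2-b)^2+a^2\lambda^2}\,\mu(d\lambda).
\]
At the true parameter, $\Psi=(\eta^X,\eta^\Sigma)$. By Lemma \ref{diffeo} in the Appendix, $\Psi$ is a diffeomorphism of $(0,\infty)^2$ onto itself. Let $J$ be its differential at the true parameter. For $n\ge3$ set
\[
(\check a_n,\check b_n)=\Psi^{-1}\big(Q_n(X),Q_n(\Sigma)\big),\qquad(\breve a_n,\breve b_n)=\Psi^{-1}\big(Q_n(X),Q_n(\widehat\Sigma)\big).
\]
Let $\breve\theta_n,\breve\rho_n=\frac12\big(\breve a_n\mp(\breve a_n^2-4\breve b_n)^{1/2}\big)$, possibly complex, and define $\check\theta_n,\check\rho_n$ likewise. Up to order, these are the estimators of \cite[Sections 4.2 and 4.3]{EEV} whenever the latter exist.

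Consistency for $(a,b)$ is equivalent to consistency for $(\theta,\rho)$. If $\theta<\rho$, the roots are smooth functions of $(a,b)$. Each limit theorem below which involves $J$ then holds for the estimators of $(\theta,\rho)$, with $J$ replaced by the differential of $(\theta,\rho)\mapsto(\eta^X,\eta^\Sigma)$. We state the results for $(a,b)$ in order to cover $\theta=\rho$ as well.

The following result is the benchmark for the next subsection. For $H<\frac34$ it is a bivariate analogue of the central limit theorem in \cite{EC}.

\begin{theorem}\label{bench}
If $\Delta_n\to0$, then $u_T^{-1}(\check a_n-a,\check b_n-b)\law J^{-1}\big(\xi_1\one_{\{H<3/4\}},\xi_2\big)$.
\end{theorem}

\begin{proof}
Here $n^{-1/2}=o(T^{-1/2})$. Apply Lemma \ref{stat}, Theorem \ref{key} and the delta method.
\end{proof}

\subsection{Only $X$ is sampled}

\begin{theorem}\label{thmD}
Let $H\in(0,1)$ and $\theta,\rho>0$, and put $\mathcal W=v_H\int_0^1W_s^2ds$, where $v_H=-\zeta(-2H)$.
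\begin{itemize}
\item[(i)] If $\eps_n/u_T\to c\in[0,\infty)$, then
\[
u_T^{-1}(\breve a_n-a,\breve b_n-b)\law J^{-1}\Big(\xi_1\one_{\{H<3/4\}},\ \xi_2+c\mathcal W+\one_{\{H>3/4\}}\frac{2\sqrt{cv_H}}b\int_0^1W_sdB_s\Big).
\]
For $H>\frac34$, the variable $\xi_2=b^{-2}\mathcal R_1$ and the process $B$ are built from the same $Z$.
\item[(ii)] If $\eps_n/u_T\to\infty$ and $\eps_n\to0$, then $\eps_n^{-1}(\breve a_n-a,\breve b_n-b)\law J^{-1}(0,\mathcal W)$.
\item[(iii)] If $\eps_n\to c\in(0,\infty)$, then $(\breve a_n,\breve b_n)\law\Psi^{-1}(\eta^X,\eta^\Sigma+c\mathcal W)$.
\item[(iv)] If $\eps_n\to\infty$, for instance at a fixed step, then $(\breve a_n,\breve b_n)\to\big((H\Gamma(2H)/\eta^X)^{1/(2H)},0\big)$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
In cases (i)--(iii), $\Delta^{2H+1}=\eps_n/T\to0$.

Consider (i). By Lemmas \ref{stat} and \ref{expan},
\[
\big(Q_n(X)-\eta^X,\ Q_n(\widehat\Sigma)-\eta^\Sigma\big)=\big(x_T,\ y_T+Q_n(\Xi)+2M_n(A\Xi)\big)+o_P(u_T).
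\]
If $H\le\frac34$, then $T^{2H-2}=o(u_T)$, so $M_n(A\Xi)=o_P(u_T)$ by Lemma \ref{walk}(i). By Lemma \ref{stat}, $(x_T,y_T)$ differs by $o_P(u_T)$ from $(Q_n(U^\flat)^\circ,Q_n(A)^\circ)$, which is independent of $\Xi$. Theorem \ref{key} and Lemma \ref{walk}(ii) then give the joint limit. If $H>\frac34$, then $x_T=o_P(u_T)$, and Lemma \ref{walk}(iii) gives the limit. In both cases the delta method finishes the proof.

In the other cases $u_T=o(\eps_n)$. Lemmas \ref{stat}, \ref{walk}(i) and \ref{expan} give
\[
Q_n(X)=\eta^X+O_P(T^{-1/2}),\qquad Q_n(\widehat\Sigma)=\eta^\Sigma+Q_n(\Xi)+o_P(\eps_n).
\]
So (ii) and (iii) follow from Lemma \ref{walk}(ii). In case (iv), every subsequence has a further subsequence along which $\Delta_n$ converges. Along it, $Q_n(\widehat\Sigma)/\eps_n$ converges in law to an almost surely positive variable. Hence $Q_n(\widehat\Sigma)\to\infty$ in probability, and the last assertion of Lemma \ref{diffeo} applies.
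\end{proof}

\begin{theorem}\label{thmIff}
The estimator $(\breve\theta_n,\breve\rho_n)$ is consistent in probability if and only if $n\Delta_n^{2H+2}\to0$. The vector $u_T^{-1}(\breve a_n-a,\breve b_n-b)$ has the limit law of Theorem \ref{bench} if and only if
\[
n^3\Delta_n^{4H+5}\to0\ \ (H<\tfrac34),\qquad\frac{n^3\Delta_n^8}{\log(n\Delta_n)}\to0\ \ (H=\tfrac34),\qquad n^{3-2H}\Delta_n^4\to0\ \ (H>\tfrac34).
\]
\end{theorem}

\begin{proof}
The displayed conditions say that $\eps_n/u_T\to0$. Theorem \ref{thmD} holds along subsequences with the same proof, and every subsequence has a further one which falls in one of its four cases. The estimator is consistent in cases (i) and (ii), and is not in cases (iii) and (iv). This proves the first claim.

In case (i) the limit has mean $J^{-1}(0,cv_H/2)$. It therefore equals the centered law of Theorem \ref{bench} exactly when $c=0$. In the other cases the normalized vector is not tight.
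\end{proof}

Strong consistency costs a logarithm. The walks $\Xi$ for different $n$ are fed by different frequencies, so that unusually large ones keep occurring as $n$ grows.

\begin{theorem}\label{thmAS}
If $n\Delta_n^{2H+2}\log n\to0$, then $(\breve\theta_n,\breve\rho_n)\to(\theta,\rho)$ almost surely. The converse holds whenever
\begin{equation}\label{reg}
n\,(1-\Delta_{n+1}/\Delta_n)\longrightarrow\alpha\in(0,1),
\end{equation}
for example when $\Delta_n=n^{-\alpha}(\log n)^s$ with $s\in\R$.
\end{theorem}

\begin{proof}
By Theorem \ref{thmIff}, we may assume $\eps_n\to0$ in both directions. Then $\Delta_n\le n^{-1/4}$ for large $n$. By \eqref{BC}, Lemmas \ref{erg} and \ref{stat}, \eqref{biasA} and \eqref{small}, almost surely
\[
Q_n(U)\to\eta^X,\qquad Q_n(A)\to\eta^\Sigma,\qquad\beta_n\to0,\qquad Q_n(h')+Q_n(\tilde h)\le C\Upsilon^2/T\to0.
\]
Since $Q_n^{1/2}$ is a seminorm, $Q_n(X)\to\eta^X$ almost surely. By \eqref{dec}, strong consistency is equivalent to
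\begin{equation}\label{equiv}
Q_n(A+\Xi)\to\eta^\Sigma\quad\text{a.s.}
\end{equation}

\emph{Sufficiency.} We can write $Q_n(\Xi)=\sum_j\lambda_jN_j^2$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le C\eps_n$. By convexity, $\E\exp\big(Q_n(\Xi)/(4C\eps_n)\big)\le\E e^{N_1^2/4}=\sqrt2$. So $\Pb(Q_n(\Xi)>x)\le\sqrt2e^{-x/(4C\eps_n)}$. If $\eps_n\log n\to0$, this is summable for every $x>0$. Then $Q_n(\Xi)\to0$ almost surely, which gives \eqref{equiv}.

\emph{Necessity.} Assume \eqref{reg} and \eqref{equiv}. By \eqref{reg}, $T_n=n^{1-\alpha+o(1)}$. Hence $M_n(A\Xi)\to0$ almost surely, by Lemma \ref{walk}(i) and \eqref{BC}, and \eqref{equiv} forces $Q_n(\Xi)\to0$. The centered Gaussian sequence $G_n=M_n(\Xi)$ satisfies $G_n^2\le Q_n(\Xi)$, so it tends to $0$ almost surely. Its supremum is then integrable, and dominated convergence gives
\begin{equation}\label{sup}
\E\sup_{n\ge N}|G_n|\to0\qquad(N\to\infty).
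\end{equation}

We bound this expectation from below. We have $\E G_n^2\le C\eps_n$ and $G_n=\int\psi_ndZ$, where
\[
\psi_n(\lambda)=\one_{\{|\lambda|>1/\Delta_n\}}\frac{i\lambda}{p(\lambda)}\,\Delta_n\sum_{j=0}^{n-1}\frac{n-1-j}n\,e^{i\lambda j\Delta_n}.
\]
Let $\omega_n=2\pi/\Delta_n$ and $\mathcal V_n=[\omega_n,\omega_n+1/T_n]$. For $\lambda\in\mathcal V_n$, each exponential in the sum has real part at least $\cos1$, and $f(\lambda)\ge C^{-1}\Delta_n^{2H+1}$. Thus
\[
\int_{\mathcal V_n}|\psi_n|^2d\mu\ge C^{-1}\,T_n^{-1}\cdot T_n^2\cdot\Delta_n^{2H+1}=C^{-1}\eps_n.
\]
Take $N$ large and restrict to indices in $[N,2N]$. By \eqref{reg}, $\Delta_n/\Delta_N$ is bounded above and away from $0$ there. So all these integrals are at least $d_N^2:=c_1\eps_N$, with $c_1>0$ independent of $N$. Also $\omega_{n+1}-\omega_n\sim2\pi\alpha/T_n$, so each frequency lies in a bounded number of the intervals $\mathcal V_n$.

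If $\|G_m-G_n\|_2<d_N/2$, the triangle inequality in $L^2(\mathcal V_n,\mu)$ gives $\int_{\mathcal V_n}|\psi_m|^2d\mu\ge d_N^2/4$. Since $\int|\psi_m|^2d\mu\le C\eps_N$, for each $m$ the number of such $n$ is bounded, uniformly in $m$ and $N$. A greedy selection therefore yields at least $c_2N$ of the $G_n$ at mutual distance at least $d_N/2$, with $c_2>0$. By Sudakov's inequality,
\[
\E\sup_{n\ge N}|G_n|\ge C^{-1}\sqrt{\eps_N\log N}.
\]
Together with \eqref{sup}, this proves $\eps_N\log N\to0$.
\end{proof}

\section{Appendix}

We prove the two auxiliary results used above. In the first, the marginal limits are of the classical types in \cite{BM,DM}, and the scaling argument is that of Dobrushin and Major. The range $\frac12<H<\frac34$ is also covered by \cite{NNZ}, and asymptotic independence of this kind is studied in general in \cite{NR}. We include a direct proof for all $H$.

\begin{theorem}\label{key}
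For every $H\in(0,1)$, $(\sqrt Tx_T,\,y_T/u_T)\law(\xi_1,\xi_2)$. For $H>\frac34$, moreover,
\begin{equation}\label{ros}
\big\|y_T/u_T-b^{-2}T^{1-2H}\mathcal R_T\big\|_2\to0.
\end{equation}
\end{theorem}

\begin{proof}
The covariance functions of $U$ and $Y$ are $\F f$ and $\F g$, and their cross-covariance is $\F(i\lambda g)$. By Wick's formula, the second moments of $\sqrt T(x_T,y_T)$ are $2\int_{-T}^T(1-|t|/T)r(t)^2dt$, where $r$ is the corresponding covariance. By Plancherel's theorem they converge to the $\Lambda_{ij}$ whenever these are finite.

For $H=\frac34$, write $Y_t=\int_{-\infty}^tk(t-s)dB_s$, where $k(t)=\int_0^te^{-\theta(t-s)-\rho s}ds$ decays exponentially and has integral $1/b$. As $t\to\infty$,
\[
\E[Y_tY_0]=\frac38\int_0^\infty\!\!\int_0^\infty k(s)k(s')|t-s+s'|^{-1/2}ds\,ds'\sim\frac3{8b^2}\,t^{-1/2}.
\]
Hence $\E(y_T/u_T)^2\to\frac9{16}b^{-4}$. The covariance of $y_T/u_T$ with $\sqrt Tx_T$ tends to $0$, because $\Lambda_{12}<\infty$.

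For a stationary process $G$ with spectral density $f_G$, the norm $\|(\int_0^TG_t^2dt)^\circ\|_{op}$ is the norm of the covariance operator of $G$ on $L^2[0,T]$. It is thus the supremum of $\int|\F\varphi|^2f_G$ over unit vectors $\varphi\in L^2[0,T]$. The function $f$ is bounded, and so is $g$ if $H\le\frac12$. If $H>\frac12$, we treat $g$ by using $|\F\varphi|^2\le T$ on $|\lambda|\le1/T$ and Plancherel's theorem elsewhere. This gives
\begin{equation}\label{op}
\|Tx_T\|_{op}\le C,\qquad\|Ty_T\|_{op}\le C(1+T^{2H-1}).
\end{equation}
For $H\le\frac34$, every linear combination of $\sqrt Tx_T$ and $y_T/u_T$ therefore has operator norm tending to $0$, and \eqref{BE} proves the theorem. The same argument gives $\sqrt Tx_T\law\xi_1$ for all $H$.

Let $H>\frac34$. Then
\[
\frac{y_T}{u_T}=\iint\frac{\F\one_{[0,1]}(x+x')}{p(x/T)\,p(x'/T)}\,Z_T(dx)Z_T(dx').
\]
Since $|p|\ge p(0)=b$, dominated convergence gives \eqref{ros}.

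To prove independence, write $T^{1-2H}\mathcal R_T=\sum_j\lambda_j(N_{j,T}^2-1)$, where the $\lambda_j$ do not depend on $T$. Fix $m$. Let $\Pi$ be the projection of the first chaos onto the span of $N_{1,T},\dots,N_{m,T}$, and let $K_T$ be the kernel of $\sqrt Tx_T$, viewed as an operator. The second-chaos variable with kernel $(1-\Pi)K_T(1-\Pi)$ is independent of $N_{1,T},\dots,N_{m,T}$. Its $L^2$ distance to $\sqrt Tx_T$ is at most $C\sqrt m\,\|\sqrt Tx_T\|_{op}\to0$. So $\sqrt Tx_T$ is asymptotically independent of the first $m$ terms of the series. The remaining terms tend to $0$ in $L^2$ as $m\to\infty$, uniformly in $T$.
\end{proof}

\begin{lemma}\label{diffeo}
The map $\Psi=(\Psi_1,\Psi_2)$ is a diffeomorphism of $(0,\infty)^2$ onto itself. If $x\to x_0>0$ and $y\to\infty$, then $\Psi^{-1}(x,y)\to\big((H\Gamma(2H)/x_0)^{1/(2H)},0\big)$.
\end{lemma}

\begin{proof}
The change of variables $(s,q)=(a^2-2b,b^2)$ is injective, with Jacobian $4ab>0$. With $P=\lambda^4+s\lambda^2+q$ and $\mathbf e=(\lambda^2,1)$, we have $\Psi=\int\mathbf e\,P^{-1}d\mu$. Its differential in $(s,q)$ is $-\int\mathbf e\otimes\mathbf e\,P^{-2}d\mu$, which is negative definite. For two distinct parameters,
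\[
\big\langle\Psi-\widetilde\Psi,\ (s-\tilde s,q-\tilde q)\big\rangle=-\int\frac{(P-\widetilde P)^2}{P\widetilde P}\,d\mu<0.
\]
So $\Psi$ is an injective local diffeomorphism.

By scaling, $\Psi(ta,t^2b)=(t^{-2H}\Psi_1(a,b),\,t^{-2H-2}\Psi_2(a,b))$. Hence $\Psi_1^{H+1}/\Psi_2^H=j(b/a^2)$ for a continuous function $j$, which is injective because $\Psi$ is.

For $a=1$ and $b\to0$, dominated convergence gives $\Psi_1\to H\Gamma(2H)$, and Fatou's lemma gives $\Psi_2\to\infty$. So $j(0+)=0$. For $b=1$ and $a\to0$, we have $\Psi_1\to\infty$ by monotone convergence, and $\Psi_2\le C+4\Psi_1$ by splitting at $|\lambda|=\frac12$. So $j(\infty)=\infty$. Thus $j$ is an increasing homeomorphism of $(0,\infty)$, and scaling shows that $\Psi$ is onto.

Finally, if $\Psi(a,b)\to(x_0,\infty)$, then $j(b/a^2)\to0$, so $b/a^2\to0$. The identity $\Psi_1(a,b)=a^{-2H}\Psi_1(1,b/a^2)$ gives the limit of $a$, and then $b\to0$.
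\end{proof}

\end{document}
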